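\documentclass[11pt]{article}
\usepackage{a4,amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Normal}{\mathcal N}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\card}{card}
\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Pro}{Proposition}
\numberwithin{equation}{section}

\title{\bf Asymptotically optimal one-block quantization of Gaussian processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Luschgy, Pag\`es and Wilbertz build asymptotically optimal functional quantizers
from a growing number of standard normal blocks in the Karhunen-Lo\`eve
expansion. We show that one block suffices under nearest neighbour encoding. If
the eigenvalues vary regularly with index $-b<-1$, every optimal $n$-quantizer of
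$\Normal(0,I_l)$, $l\sim2\log n/b$, becomes asymptotically optimal for the process
after a Haar-typical rotation and an explicit weighting. For other positive
continuous weight profiles and block lengths proportional to $\log n$ we find the
exact loss, with a lower bound valid for every randomly rotated codebook. The
same results hold for Riemann-Liouville processes of every order in their
explicit non-orthogonal expansion.
\end{abstract}

\noindent{\em MSC: 60G15, 60E99, 94A34.}

\section{Introduction}

A functional quantizer replaces each path of a process by the nearest of finitely
many prescribed functions. Let $X$ be a centered Gaussian vector in a separable
Hilbert space $H$. For finite $\gamma\subset H$ put
\[
e(X,\gamma):=\Big(\E\min_{a\in\gamma}\|X-a\|^2\Big)^{1/2},\qquad
e_n(X):=\inf\{e(X,\gamma):\card\gamma\le n\}.
\]
Quantizers $\gamma_n$ with at most $n$ points are asymptotically optimal if
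$e(X,\gamma_n)\sim e_n(X)$. Let $\lambda_1\ge\lambda_2\ge\dots>0$ and
$u_1,u_2,\dots$ be the eigenvalues and orthonormal eigenvectors of the covariance
operator $C_X$. The benchmark is the following formula.

\begin{Thm}[\cite{LP}]\label{T1}
Let $\lambda_j\sim\varphi(j)$ with $\varphi$ decreasing and regularly varying of
index $-b<-1$. Then
\[
e_n(X)^2\sim\Big(\frac b2\Big)^{b-1}\frac b{b-1}\,\log n\;\varphi(\log n).
\]
\end{Thm}

Write $X=\sum_j\xi_jf_j$ with $f_j=\sqrt{\lambda_j}u_j$ and independent standard
normal $\xi_j$. Luschgy, Pag\`es and Wilbertz \cite[Theorem 2 and Design III]{LPW}
attain this rate and constant by splitting $(\xi_j)$ into blocks of length
$l=[(\log n)^\vartheta]$, $0<\vartheta<1$, and quantizing each block optimally for
$\Normal(0,I_l)$. The stored quantizers thus do not depend on the process. Their
proof needs the number of blocks to diverge, so that the eigenvalues are almost
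constant on most blocks, and their numerical study points to the poor fit of
isotropic quantizers to decaying eigenvalues. The proof also needs orthogonal
$f_j$. For Riemann-Liouville processes, whose explicit expansion is not
orthogonal, they therefore return to scalar product quantizers, as does the later
work \cite{BCJ}.

Under nearest neighbour encoding both restrictions can be removed. Let $\alpha_n$
be any optimal $n$-quantizer for $\Normal(0,I_l)$, $l\sim2\log n/b$, and let $O$
be Haar distributed on $SO(l)$. We prove that
\begin{equation}\label{design}
\gamma_n:=\Big\{\sum_{j=1}^l\Big(\frac{1-(j/l)^b}{1-e^{-b}}\Big)^{1/2}(Oa)_j\,f_j:
a\in\alpha_n\Big\}
\end{equation}
satisfies $e(X,\gamma_n)/e_n(X)\to1$ in probability with respect to $O$. This
holds in the situation of Theorem~\ref{T1}, and also for the non-orthogonal
expansion of every Riemann-Liouville process. With the weights of Design III, one
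randomly rotated block of length proportional to $\log n$ is never asymptotically
optimal, and we compute its least possible loss. We do not exhibit a particular
good rotation or a fast encoder.

Both statements follow from a formula for the error of linear images of
$O\alpha_n$. The closest earlier result is due to Harbuzova, Ordentlich and
Polyanskiy \cite{HOP}. They show that an i.i.d.\ isotropic codebook, suitably
dilated, attains a finite-dimensional version of this formula for all quadratic
norms. In our setting the codebook is prescribed and only its orientation is
random. Moreover, their estimate allows an error of a small multiple of
$\tr C_X$, while $e_n(X)^2$ tends to zero. This is the specific difficulty of
processes: the leading coordinates must be matched to a precision polynomial in
$1/l$, which concentration of measure does not provide. We obtain this precision
from a dimension-free hitting inequality (Proposition~\ref{exact}).

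Section 2 proves the general formula. Section 3 evaluates it for
Karhunen-Lo\`eve expansions, Brownian motion and Riemann-Liouville processes.

\section{Linear images of asymptotically optimal quantizers}

We write $|\cdot|$ for Euclidean norms, $\|\cdot\|_2$ for the Hilbert-Schmidt
norm, $\sigma$ for the uniform law on a unit sphere, $S=S^{l-1}$, and $\xi$ for a
$\Normal(0,I_l)$ vector. The rotation $O$ is independent of $X$, and
$e(X,\cdot)$ integrates over $X$ only. Positive constants $c,C$ do not depend
on $n$.

Let $l=l_n$, let $A=A_n:\R^l\to H$ be linear and let $\theta=\theta_n>0$. Set
\[
M:=I+A^*A/\theta,\quad z(x):=(\theta I+A^*A)^{-1}A^*x,\quad
\Delta(x):=\langle x,(I+AA^*/\theta)^{-1}x\rangle
\]
and $|y|_M^2:=\langle y,My\rangle$. Completing the square gives
\begin{equation}\label{ridge}
\|x-Ay\|^2+\theta|y|^2=\Delta(x)+\theta|y-z(x)|_M^2 .
\end{equation}
In particular $\theta|z(x)|^2\le\Delta(x)\le\|x\|^2$. Let
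$\mu_1\ge\dots\ge\mu_l\ge1$ be the eigenvalues of $M$. We assume, for constants
$R,K\in(0,\infty)$ and all large $n$:
\begin{itemize}
\item[(H1)] $\log n\sim Rl$ and $\log\det M\sim2Rl$;
\item[(H2)] $\mu_j\le K(l/j)^K$ for $j\le l$;
\item[(H3)] $\E|z(X)|^2\ge l/K$, and $\Cov z(X)\le KI+\Sigma$ for some
$\Sigma\ge0$ with $\tr\Sigma\le\sqrt l$.
\end{itemize}
By (H2), $\sum_{j\le\delta l}\log\mu_j\le Rl$ for some $\delta>0$. The other
$\mu_j$ are bounded, so they satisfy $\log\mu_j\le C(1-1/\mu_j)$. Hence
\begin{equation}\label{trace}
\tr(I-M^{-1})\ge cl .
\end{equation}
Put
\[
D_n:=\E\Delta(X)=\tr\big(C_X(I+AA^*/\theta)^{-1}\big),\qquad
\tau_n:=\frac{\E|z(X)|^2}{\tr(I-M^{-1})}.
\]
Then $D_n\ge\theta l/K$ and $c\le\tau_n\le C$.

Call $\alpha_n\subset\R^l$ \emph{good} if $\card\alpha_n\le n$ and
$e(\xi,\alpha_n)^2\le le^{-2R}+o(l)$. Optimal $n$-quantizers are good, because
$\sup_kk^{2/l}e_k(\xi)^2\sim l$ \cite[Proposition 1]{LPW}.

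\begin{Thm}\label{T2}
Assume {\rm(H1)--(H3)}.

{\rm(a)} For all $\alpha_n\subset\R^l$ with $\card\alpha_n\le n$,
\[
\E\big(1-e(X,AO\alpha_n)^2/D_n\big)_+\to0 .
\]

{\rm(b)} If $\alpha_n$ is good and $c_n\sim(\tau_n/(1-e^{-2R}))^{1/2}$, then
\[
e(X,c_nAO\alpha_n)^2/D_n\to1\quad\mbox{in }L^1 .
\]
\end{Thm}

The lower bound rests on a non-asymptotic estimate.

\begin{Lem}\label{lower}
For all $A$, $\theta$, $x\in H$ and $\alpha\subset\R^l$ with $\card\alpha\le n$,
\[
\P\big(\dist(x,AO\alpha)^2<\Delta(x)\big)\le n\,(\mu_1/\det M)^{1/2}.
\]
\end{Lem}

\begin{proof}
By \eqref{ridge}, $\|x-AOa\|^2<\Delta(x)$ means $|Oa-z(x)|_M<|a|$. Then $a\ne0$,
and the uniform point $Oa/|a|$ lies in a fixed translate $E$ of $M^{-1/2}B$, where
$B$ is the unit ball. We have $S\cap E\subset\partial(B\cap E)$, and surface area
is monotone on convex bodies. So $\sigma(S\cap E)$ is at most the ratio of the
areas of $\partial E$ and $S$, which is
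$(\det M)^{-1/2}\int|u|_M\,d\sigma\le(\mu_1/\det M)^{1/2}$. Sum over $a$.
\end{proof}

The next inequality supplies the precision needed for the upper bound. Its
targets may be arbitrarily thin. The method, monotonicity along the heat flow, is
that of \cite{CLL,N}. We write $y\wedge v:=(y_iv_j-y_jv_i)_{i<j}$. Note that
$|y\wedge v|\le|y||v|$, with equality for $y\perp v$, and that
\begin{equation}\label{wedge}
\Big|\sum_ky_k\wedge v_k\Big|^2\le2\Big\|\sum_ky_kv_k^T\Big\|_2^2
\le2\Big\|\sum_ky_ky_k^T\Big\|\sum_k|v_k|^2 .
\end{equation}
The same holds with integrals in place of sums.

\begin{Pro}\label{exact}
Let $p\ge3$ and let $T\subset S^{p-1}$ be finite with
$|\langle y,y'\rangle|\le1/8$ for distinct $y,y'\in T$. For Borel sets
$B_y\subset S^{p-1}$ and Haar distributed $Q\in SO(p)$,
\[
\P(Qy\notin B_y\mbox{ for all }y\in T)\le\frac8{8+\sum_y\sigma(B_y)^2}.
\]
\end{Pro}

\begin{proof}
Let $\mathcal L=\sum_{i<j}\partial_{ij}^2$ be the bi-invariant Laplacian on
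$SO(p)$, where $\partial_{ij}$ generates right multiplication by rotations of the
$(i,j)$-plane. For smooth $h_y:S^{p-1}\to[0,1]$ solve
$\partial_tF_y=\mathcal LF_y$, $F_y(0,Q)=h_y(Qy)$. Then $0\le F_y\le1$, and $F_y$
depends on $Q$ only through $Qy$. Thus $\nabla F_y=y\wedge v_y$ for some
$v_y\perp y$.

Put $\Phi=\sum F_y^2$ and $V=\sum|v_y|^2$, so that
$(\mathcal L-\partial_t)\Phi=2V$. The operator $\sum F_y^2yy^T$ has the same norm
as the Gram matrix $(F_yF_{y'}\langle y,y'\rangle)$, which is at most $1+\Phi/8$.
By \eqref{wedge}, $|\nabla\Phi|^2\le(8+\Phi)V$. Therefore
\[
(\mathcal L-\partial_t)\frac1{8+\Phi}
=-\frac{2V}{(8+\Phi)^2}+\frac{2|\nabla\Phi|^2}{(8+\Phi)^3}\le0,
\]
and $\E(8+\Phi)^{-1}$ is nondecreasing in $t$. Letting $t\to\infty$ gives
\[
\E\Big(8+\sum h_y(Qy)^2\Big)^{-1}
\le\Big(8+\sum\Big(\int h_y\,d\sigma\Big)^2\Big)^{-1}.
\]
Finally let $h_y\to\mathbf 1_{B_y}$ in $L^1$.
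\end{proof}

The candidates $T$ come from a coarse approximation property, proved in
Section~\ref{coarse}. Put $h_0:=(1-e^{-2R})^{1/2}$.

\begin{Pro}\label{approx}
Let $\log n\sim Rl$ and let $\alpha_n$ be good. There are
$\alpha_n'\subset\alpha_n$ with $|a|\sim h_0\sqrt l$ uniformly on $\alpha_n'$ such
that $\mathcal A:=\{a/|a|:a\in\alpha_n'\}$ has the following property. For every
$\eta>0$, all large $n$ and all Borel $B\subset S$ with $\sigma(B)\ge e^{-Rl}$,
\[
\P(\dist(O\mathcal A,B)>\eta)\le e^{-c\eta^2l}.
\]
\end{Pro}

\subsection{Proof of Theorem \ref{T2}}

(a) Replace $\theta$ by $\theta/(1+\varepsilon)$, $0<\varepsilon<1$. This
multiplies $M$ by $I+\varepsilon(I-M^{-1})$, so by \eqref{trace} it increases
$\log\det M$ by at least $c\varepsilon l$. It divides $\Delta$ by at most
$1+\varepsilon$. Lemma~\ref{lower}, (H1) and (H2) give
\[
\sup_x\P\big(\dist(x,AO\alpha_n)^2<\Delta(x)/(1+\varepsilon)\big)\to0 .
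\]
Hence $\E(\Delta(X)-\dist(X,AO\alpha_n)^2)_+=o(D_n)$, and Jensen's inequality
yields (a).

\medskip\noindent
(b) Put $z=\tau_n^{-1/2}z(X)$ and $\alpha=c_n\tau_n^{-1/2}\alpha_n'$. Then
$|y|\sim\sqrt l$ uniformly on $\alpha$. By \eqref{ridge}, part (a) and
$D_n\ge\theta l/K$, it suffices to prove
\begin{equation}\label{goal}
\E\min_{y\in O\alpha}|y-z|_M^2\le l+o(l).
\end{equation}
Work in an eigenbasis of $M$. We choose small $\varepsilon,\delta,\eta>0$ in this
order and then take $n$ large. Below, $c$ and $C$ do not depend on these
parameters. Let $p=\lceil\varepsilon^2l\rceil$ and
$k=\lceil\delta l\rceil\le p/2$. Let $J$ consist of the first $k$ and the last
$p-k$ indices. We shall find many codewords that fit $z$ outside $J$, and then
rotate the coordinates in $J$.

\smallskip
{\em Step 1: targets.} Let $s_j=\E z_j^2$. By the choice of $\tau_n$,
$\sum_j(s_j+1/\mu_j)=l$. By (H3), $\sum_js_j\ge cl$, while any $i$ of the $s_j$
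sum to at most $C(i+\sqrt l)$. With (H2) this gives
$\sum_{j\notin J}s_j/\mu_j\ge cl$ for small $\varepsilon$. Consider the equation
\begin{equation}\label{radius}
\sum_{j\notin J}\Big((1-t/\mu_j)^2s_j+\frac{1+\varepsilon}{\mu_j}\Big)
+(1+10^{-4})p=l .
\end{equation}
Its left side is $l+O(\varepsilon l)$ at $t=0$ and has derivative at most $-cl$ on
$[-1/2,1/2]$. So it has a solution with $|t|\le C\varepsilon$.

We have $\|\Cov z\|\le C\sqrt l$. By Gaussian concentration, outside an event of
probability $e^{-c'\sqrt l}$, where $c'=c'(\varepsilon,\delta,\eta)>0$,
\[
|z|^2\le Cl,\quad|z_J|^2\le Cp,\quad\sum_{j\le k}z_j^2\le Ck,\quad
\Big|\sum_{j\notin J}(1-t/\mu_j)^2(z_j^2-s_j)\Big|\le\frac{\eta l}2 .
\]
Fix such a $z$. Random selection gives a set $\mathcal P\subset\{-1,1\}^J$ of at
least $e^{c_0p}$ points with $|\langle v,v'\rangle|\le p/16$ for $v\ne v'$, where
$c_0>0$ is absolute. For $v\in\mathcal P$ consider the product law
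\[
y_j\sim\Normal(v_j,10^{-4})\quad(j\in J),\qquad
y_j\sim\Normal\big((1-t/\mu_j)z_j,(1+\varepsilon)/\mu_j\big)\quad(j\notin J).
\]
By (H1) its differential entropy is at least
$\frac l2\log(2\pi e)-Rl+\varepsilon l/3$. So, with probability tending to one,
its density at $y$ is at most $(2\pi e)^{-l/2}e^{Rl-\varepsilon l/4}$. By
\eqref{radius} and Chebyshev's inequality, it also gives mass tending to one to
the set $E_v$ defined by
\[
\big||y|-\sqrt l\,\big|\le\eta\sqrt l,\qquad|y_J-v|\le\frac{\sqrt p}{75},\qquad
\sum_{j\notin J}\mu_j(y_j-z_j)^2\le(1+C\varepsilon)l .
\]
Thus $E_v$ has volume at least $\frac12(2\pi e)^{l/2}e^{-Rl+\varepsilon l/4}$. The
ball of radius $(1+\eta)\sqrt l$ has volume at most $(2\pi e)^{l/2}e^{\eta l}$.
For $\eta<\varepsilon/8$, the radial projection of $E_v$ therefore has
$\sigma$-measure at least $e^{-Rl}$.

\smallskip
{\em Step 2: candidates.} By Proposition~\ref{approx} and Markov's inequality,
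with probability at least $1-2e^{-c\eta^2l}$, at least half of the
$v\in\mathcal P$ admit a point $y^v\in O\alpha$ within $3\eta\sqrt l$ of $E_v$.
Outside $J$ we have $\mu_j\le K\delta^{-K}$. So for small $\eta$,
\begin{equation}\label{bulk}
|y^v_J-v|\le\frac{\sqrt p}{50},\qquad
\sum_{j\notin J}\mu_j(y^v_j-z_j)^2\le(1+C\varepsilon)l .
\end{equation}
The directions of the $y^v_J$ have mutual inner products of modulus at most
$1/16+2\arcsin(1/50)<1/8$.

\smallskip
{\em Step 3: the leading coordinates.} Let $Q$ be an independent Haar rotation of
$\R^J$, extended by the identity. Then $(z,QO)$ has the law of $(z,O)$. Given $z$
and $O$, the first $k$ coordinates of $Qy^v$ have density
\[
\frac{\Gamma(p/2)}{\Gamma((p-k)/2)\,(\pi r^2)^{k/2}}
\Big(1-\frac{|x|^2}{r^2}\Big)^{(p-k-2)/2},\qquad r=|y^v_J| .
\]
This is at least $e^{-C(k+|x|^2)}$ for $|x|^2\le p/4$. They therefore lie in the
box $\prod_{j\le k}[z_j,z_j+\mu_j^{-1/2}]$ with probability at least
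\[
\exp\Big(-Ck-\frac12\sum_{j\le k}\log\mu_j\Big)\ge e^{-c_0p/4},
\]
by (H2), if $\delta$ is small enough. By Proposition~\ref{exact}, with conditional
probability at least $1-16e^{-c_0p/2}$ this happens for some $v$.

For that point $y=Qy^v$, the first $k$ coordinates contribute at most $k$ to
$|y-z|_M^2$. The rest of $J$ contributes at most $Cp$, since $\mu_j\le C$ there.
The coordinates outside $J$ are controlled by \eqref{bulk}. Hence the minimum in
\eqref{goal} is at most $(1+C\varepsilon)l$ outside an event of probability
$O(e^{-c'\sqrt l})$. It is always at most $\mu_1(2\sqrt l+|z|)^2$, whose
$L^2$-norm is bounded by a power of $l$. The Cauchy-Schwarz inequality and
$\varepsilon\to0$ give \eqref{goal}. \qed

\subsection{Coarse approximation}\label{coarse}

We reduce Proposition~\ref{approx} to zonal targets, that is, targets invariant
under the rotations about an axis. For Gaussian matrices, a related reduction to
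half-spaces is due to Neeman \cite{N}. Our argument uses the null directions that
symmetries create in a second variation, in the tradition of \cite{BdC}. It also
uses an auxiliary Gaussian observation as in \cite{EM}, and continuity of entropy
under transport as in \cite{PW}.

Let $\Ent$ denote relative entropy with respect to $\sigma$ or Haar measure. We
need four standard facts.
\begin{itemize}
\item[(F1)] If $F$ is $1$-Lipschitz on $(SO(l),\|\cdot\|_2)$, then
$\log\E e^{t(F-\E F)}\le Ct^2/l$ for $t\in\R$ \cite[Chapter 5]{M}.
\item[(F2)] Densities on $S^d$ satisfy
$\Ent f\le\frac Cd\int|\nabla f|^2/f\,d\sigma$ \cite[Chapter 5]{L}.
\item[(F3)] The squared $L^2$-Wasserstein distance from a law to
$\Normal(a,sI)$ is at most $2s$ times its relative entropy with respect to
$\Normal(a,sI)$ \cite{T}.
\item[(F4)] Let $Y$ be bounded, let $\xi$ be independent of $(Y,G)$ and put
$\Sigma_s=\Cov(Y\mid G,\,sY+\sqrt s\,\xi)$. Then
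$\frac d{ds}\E\tr\Sigma_s=-\E\tr\Sigma_s^2$ \cite{EM}.
\end{itemize}
For probability densities $f,g$ on $S$ put
\[
Z_f(G):=\int f(u)g(G^Tu)\,d\sigma(u),\qquad
\mathcal J(f):=\Ent Z_f-\int f\log(1+e^{-Rl}f)\,d\sigma .
\]
If $U\sim f$ and $Y\sim g$ are independent and $G\in SO(l)$ is uniform subject to
$GY=U$, then $G$ has density $Z_f$.

\begin{Lem}\label{zonal}
Fix $L\ge1$ and $\varepsilon\in(0,1)$. Let $\log g$ be smooth and $Ll$-Lipschitz.
Every bounded density $f_1$ satisfies
\[
\mathcal J(f_1)\le\sup_{f\ \mathrm{zonal}}\mathcal J(f)
+\varepsilon(l+\Ent f_1)+C_{L,\varepsilon}\,l^{15/16}.
\]
\end{Lem}

\begin{proof}
Constants may depend on $L$ and $\varepsilon$. Let $\omega=(s,V)$, where
$V=sY+\sqrt s\,\xi$, with $s$ uniform on $[0,\sqrt l]$ and $s,\xi$ independent of
each other and of $(U,Y,G)$. Given $\omega$, the density of $Y$ is
$g_\omega(y)\propto g(y)e^{\langle V,y\rangle}$. Define $Z_f^\omega$ with
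$g_\omega$ in place of $g$. The difference $\E\Ent Z^\omega_f-\Ent Z_f$ is the
mutual information $I(\omega;G)$, and $I(\omega;G)\le I(\omega;Y)\le\sqrt l/2$.
Consider
\[
\mathcal F(f):=\E\Ent Z_f^\omega+\varepsilon l\Big|\int uf\,d\sigma\Big|^2
-\int\Theta(f)\,d\sigma,
\]
where $\Theta(t):=\varepsilon t\log t+t\log(1+e^{-Rl}t)$. One computes
$\varepsilon\le t\Theta''(t)\le2$.

\smallskip
{\em A maximizer.} We have $|\log g_\omega|\le2(Ll+|V|)$. So the first two terms
of $\mathcal F$ are bounded and weakly continuous, and may be differentiated under
the integral. As $\Theta$ is convex and superlinear, a maximizing density $f$
exists. The first two terms are convex, so $f$ remains a maximizer when they are
linearized at $f$. This gives
\[
\Theta'(f(u))=\E\int g_\omega(G^Tu)\log Z_f^\omega(G)\,dG
+2\varepsilon l\langle\E U,u\rangle+\mbox{const}.
\]
Hence $f$ is smooth and positive. Moving $u$ by a rotation amounts to translating
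the argument of $\log Z_f^\omega$, which is $(Ll+|V|)$-Lipschitz in operator norm.
The right side is thus $Cl$-Lipschitz, and $|\nabla\log f|\le Cl$.

\smallskip
{\em The second variation.} Write $\E_*=\E(\,\cdot\mid\omega,G)$ and
$q=f\Theta''(f)$. Functions on $S$ are evaluated at $U$. For bounded $\psi$ with
$\E\psi=0$, the second derivative of $\mathcal F(f(1+t\psi))$ at $t=0$ is
\begin{equation}\label{second}
\E(\E_*\psi)^2+2\varepsilon l\,|\E\psi U|^2-\E q\psi^2\le0 .
\end{equation}
Affine $\psi$ give $\|\Cov U\|\le1/(\varepsilon l)$.

Choose coordinates with $\E U$ on the last axis, and let $U'$ be the projection of
$U$ onto the first $l-1$ coordinates. Let $v$ be the component of $\nabla\log f$
tangent to the parallel $\{u_l=\mbox{const}\}$. The entries of $U'\wedge v$ are the
derivatives of $\log f$ along the rotations about this axis. These rotations
preserve $\mathcal F$ and $\E U$, and $f$ is critical. So each entry gives equality
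in \eqref{second}, with vanishing middle term. Summing,
\[
\E|\E_*(U'\wedge v)|^2=\E q|U'|^2|v|^2 .
\]
Next apply \eqref{second} to the entries of $|v|U'-\E(|v|U')$. The covariance
bound gives $|\E(|v|U')|\le C\sqrt l$. Also
$l\|\E(|v|U'U'^T)\|_2^2\ge(\E|v||U'|^2)^2$. Summing and subtracting the last
display, we obtain
\begin{equation}\label{compare}
2\varepsilon\big(\E|v||U'|^2\big)^2
\le\E|\E_*(U'\wedge v)|^2-\E\big|\E_*(|v|U')\big|^2+Cl^{3/2}.
\end{equation}

Let $\varsigma^2=\|\Cov(U\mid\omega,G)\|$. Since $U=GY$, integrating (F4) over
$[0,\sqrt l]$ gives $\E\varsigma^4\le l^{-1/2}$. By \eqref{wedge} applied to
$U'-\E_*U'$,
\[
|\E_*(U'\wedge v)|\le|\E_*U'|\,\E_*|v|+Cl\varsigma
\le\big|\E_*(|v|U')\big|+2Cl\varsigma .
\]
The right side of \eqref{compare} is therefore at most $Cl^{15/8}$. As
$|v|\le Cl$, it follows that $\E|v|^2|U'|^2\le Cl^{31/16}$.

\smallskip
{\em Conclusion.} Let $f^\circ$ be the average of $f$ over parallels. These are
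spheres of radius $|U'|$, so (F2) gives
$\int f\log(f/f^\circ)\,d\sigma\le Cl^{15/16}$. The density $Z_{f^\circ}$ is the
average of $Z_f$ over the rotations about the axis. Hence
$\Ent Z_f-\Ent Z_{f^\circ}$ is the relative entropy of $Z_f$ with respect to
$Z_{f^\circ}$, and by data processing it obeys the same bound. Jensen's inequality
for the second term of $\mathcal J$ now gives
$\mathcal J(f)\le\mathcal J(f^\circ)+Cl^{15/16}$. Finally,
\[
\mathcal J(f_1)-\varepsilon\Ent f_1\le\mathcal F(f_1)\le\mathcal F(f)
\le\mathcal J(f)+\varepsilon l+\sqrt l .\qedhere
\]
\end{proof}

\noindent{\bf Proof of Proposition \ref{approx}.}
{\em Step 1: a law on the codewords.} Let $\hat\xi$ be the nearest point to $\xi$
in $\alpha_n$. The mean relative entropy of the law of $\xi$ given $\hat\xi$ with
respect to $\Normal(\hat\xi,e^{-2R}I)$ is at most
\[
\log n-Rl-\frac l2+\frac{e^{2R}}2\,\E|\xi-\hat\xi|^2\le o(l).
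\]
By (F3) there is a standard normal $\xi'$, independent of $\hat\xi$, with
$\E|\xi-\hat\xi-e^{-R}\xi'|^2=o(l)$. Comparing norms gives
$|\hat\xi|/\sqrt l\to h_0$ in probability. So we can choose $\alpha_n'$ with the
required norms and $\P(\hat\xi\in\alpha_n')\to1$. Let $Y_0=\hat\xi/|\hat\xi|$ on
this event and a fixed point of $\mathcal A$ otherwise. Let $\nu$ be its law.

For $0\le h<1$ let $N(h)$ be the relative entropy of
$W_h:=h\sqrt l\,Y_0+\sqrt{1-h^2}\,\xi'$ with respect to $\Normal(0,I_l)$. The
vector $(\xi-W_{h_0})/\sqrt l$ tends to zero in probability and is bounded in
$L^4$, so it tends to zero in $L^2$. The log-density $\Lambda$ of $W_{h_0}$ with
respect to $\Normal(0,I_l)$ satisfies $|\nabla\Lambda(x)|\le C(|x|+\sqrt l)$ and
$\E\Lambda(\xi)\le0$. Hence $N(h_0)=\E\Lambda(W_{h_0})=o(l)$.

Put $\chi(h)=-\frac l2\log(1-h^2)$. Then $N(h)+I(Y_0;W_h)=\chi(h)$, and both
summands are nondecreasing in $h$ by data processing. Since $\chi(h_0)=Rl$,
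\begin{equation}\label{N}
N(h)\le(\chi(h)-Rl)_++o(l)\quad\mbox{uniformly in }h .
\end{equation}

{\em Step 2: zonal targets.} Fix $L\ge1$ and take
$g(y)\propto\int e^{Ll\langle y,a\rangle}\,d\nu(a)$. Let $K_hg(u)$ be the mean of
$g$ over $\{y:\langle y,u\rangle=h\}$. Let $K_h'$ be the Markov kernel sending $y$
to the direction of $h\sqrt l\,y+\sqrt{1-h^2}\,\xi$. The laws $K_hg$ and $K_h'g$
can be coupled at mean distance $Cl^{-1/2}$, and $\log K_hg$ is $Ll$-Lipschitz.
Thus
\[
\Ent K_hg\le\int(K_h'g)\log K_hg\,d\sigma+CL\sqrt l\le\Ent K_h'g+CL\sqrt l .
\]
Rotation-equivariant Markov kernels on $S$ commute and preserve $\sigma$, and $g$
is the image of $\nu$ under one of them. So
$\Ent K'_hg\le\Ent K'_h\nu\le N(|h|)$. Also $\Ent K_hg\le2Ll$. With
$\tilde\chi=\min\{\chi,(R+2L)l\}$, \eqref{N} gives
\[
\Ent K_hg\le(\tilde\chi(h)-Rl)_++o(l).
\]

Let $f$ be zonal and let $h$ be the height of $U\sim f$ along its axis. By
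convexity $\Ent Z_f\le\E\Ent K_hg$. Moreover
\[
(\tilde\chi-Rl)_+\le\log(1+e^{-Rl}f)+\log(1+e^{\tilde\chi}/f).
\]
Under $\sigma$ the height has density at most $C\sqrt l(1-h^2)^{(l-3)/2}$, so
$\int e^{\tilde\chi}d\sigma\le Ce^{3(R+2L)}\sqrt l$. By Jensen's inequality the
last logarithm has mean $O(\log l)$. Thus $\mathcal J(f)\le o(l)$ uniformly over
zonal $f$.

\smallskip
{\em Step 3: arbitrary targets.} Apply Lemma~\ref{zonal} to
$f_1=\mathbf 1_B/\sigma(B)\le e^{Rl}$, with $\varepsilon$ arbitrarily small. We
get $\Ent Z_{f_1}=o(l)$ uniformly in $B$.

Let $Y\sim g$ be generated from $a\sim\nu$. A cap of radius $r\le1$ has measure at
least $(r/3)^l$, and entropy is nonnegative. Hence
\[
Ll\,\E\langle Y,a\rangle\ge\log\int e^{Ll\langle y,a\rangle}d\sigma(y)
\ge Ll(1-r^2/2)+l\log(r/3).
\]
So $\E|Y-a|\le r_L$, where $r_L\to0$ as $L\to\infty$, independently of $l$.

The function $F(G)=\dist(G\mathcal A,B)$ is $1$-Lipschitz. Its mean under
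$Z_{f_1}$ is at most $r_L$, because $GY\in B$. By (F1) and the entropy
inequality, $\E F(O)\le r_L+C(\Ent Z_{f_1}/l)^{1/2}$. Hence $\E F(O)\to0$
uniformly in $B$, and (F1) gives the tail bound. \qed

\section{Quantizer designs and applications}

\subsection{A design with one block}

Let $X=\sum\xi_jf_j$ satisfy the assumption of Theorem~\ref{T1}. Fix $R>0$ and a
continuous profile $w:[0,1]\to[0,1]$ which is positive on $[0,1)$. Take
$l\sim\log n/R$ and
\begin{equation}\label{A}
Ay:=\sum_{j\le l}w(j/l)\,y_jf_j .
\end{equation}
Design III of \cite{LPW} with one block corresponds to $w=1$. Define
$\theta_0>0$ and $s$ by
\[
s(t):=\frac{w(t)^2t^{-b}}{\theta_0},\qquad\int_0^1\log(1+s)\,dt=2R,
\]
and put
\begin{align*}
\kappa&:=\frac{b-1}b\Big(\frac{2R}b\Big)^{b-1}
\Big(\int_0^1\frac{t^{-b}}{1+s}\,dt+\frac1{b-1}\Big),\\
\tau&:=\int_0^1\frac{t^{-b}s}{\theta_0(1+s)^2}\,dt\Big/\int_0^1\frac s{1+s}\,dt .
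\end{align*}

\begin{Thm}\label{T3}
Let $f_j=\sqrt{\lambda_j}u_j$.

{\rm(a)} For all $\alpha_n\subset\R^l$ with $\card\alpha_n\le n$ and all
$\varepsilon>0$,
\[
\P\big(e(X,AO\alpha_n)^2<(\kappa-\varepsilon)\,e_n(X)^2\big)\to0 .
\]

{\rm(b)} If $\alpha_n$ is good and $c_*=(\tau/(1-e^{-2R}))^{1/2}$, then
\[
e(X,c_*AO\alpha_n)^2/e_n(X)^2\to\kappa\quad\mbox{in }L^1 .
\]

{\rm(c)} We have $\kappa\ge1$, with equality exactly when $R=b/2$ and $w$ is
proportional to $\sqrt{1-t^b}$. In that case $c_*AO\alpha_n$ is the quantizer
\eqref{design}.
\end{Thm}

\begin{proof}
Take $\theta=\theta_0\lambda_l$. Since $AA^*\le C_X$, we have
$\mu_j\le1+\lambda_j/\theta$. Potter's bound
$\lambda_j/\lambda_l\le C(l/j)^{b+1}$ gives (H2).

Write $w_j=w(j/l)$. The coordinates of $z(X)$ are independent, with variances
$w_j^2\lambda_j^2/(\theta+w_j^2\lambda_j)^2$. These are bounded by $w_j^{-2}$ for
$j\le l/2$ and by $\lambda_j/\theta$ for $j>l/2$. Furthermore,
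\[
D_n=\sum_{j\le l}\frac{\lambda_j}{1+w_j^2\lambda_j/\theta}+\sum_{j>l}\lambda_j .
\]
Regular variation and dominated convergence give
\begin{equation}\label{limits}
\begin{gathered}
\frac{\log\det M}l\to2R,\qquad
\frac{\tr(I-M^{-1})}l\to\int_0^1\frac s{1+s}\,dt,\\
\frac{D_n}{l\lambda_l}\to\int_0^1\frac{t^{-b}}{1+s}\,dt+\frac1{b-1},\qquad
\frac{\E|z(X)|^2}l\to\int_0^1\frac{t^{-b}s}{\theta_0(1+s)^2}\,dt .
\end{gathered}
\end{equation}
So (H1) and (H3) hold. As $l\lambda_l\sim R^{b-1}\log n\,\varphi(\log n)$, parts
(a) and (b) follow from Theorems~\ref{T1} and~\ref{T2}.

For (c), extend $s$ by zero to $t>1$ and put $t_0=2R/b$. For each $t$, the
function $x\mapsto t^{-b}/(1+x)+t_0^{-b}\log(1+x)$ has the unique minimizer
$s_0(t)=((t_0/t)^b-1)_+$ on $[0,\infty)$. Since $\int_0^\infty\log(1+s_0)\,dt=2R$,
\[
\int_0^\infty\frac{t^{-b}}{1+s}\,dt\ge\int_0^\infty\frac{t^{-b}}{1+s_0}\,dt
=\frac b{b-1}\,t_0^{1-b},
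\]
with equality only if $s=s_0$ almost everywhere. This forces $t_0=1$ and the
stated profile. For $w=\sqrt{1-t^b}$ one finds $\theta_0=\tau=1$.
\end{proof}

The rotation cannot be dropped for general good quantizers. Setting the first
coordinate of all codewords to zero preserves goodness and leaves a squared error
of at least $\lambda_1$. The choice of encoder also matters. If one encodes the
block as in \cite{LPW}, by the point of $O\alpha_n$ nearest to
$(\xi_1,\dots,\xi_l)$, then averaged over $O$ each coordinate has mean square error
$e(\xi,\alpha_n)^2/l$. By Shannon's bound this is at least $n^{-2/l}\to e^{-2R}$.

\subsection{Application to Brownian motion}

Take $w=1$ and $\theta_0=1$. With $F_b=\int_0^1(1+t^b)^{-1}dt$, integration by
parts gives
\begin{equation}\label{flat}
2R=\log2+bF_b,\qquad
\kappa=\frac{1+(b-1)F_b}b\Big(F_b+\frac{\log2}b\Big)^{b-1}.
\end{equation}
For Brownian motion on $[0,1]$ we have $b=2$ and $F_2=\pi/4$, so
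$\kappa\approx1.0105$. Thus one dilated and rotated block with the original
weights exceeds the optimal squared error by about one percent in the limit. By
Theorem~\ref{T3}(c), no value of $R$ removes the excess entirely. The profile
$\sqrt{1-t^2}$ with $l\sim\log n$ does, and attains $2/(\pi^2\log n)$.

\subsection{Application to Riemann-Liouville processes}

Let $H=L^2[0,1]$, $\rho>0$, $\beta=\rho+1/2$ and $b=2\beta$. Up to a constant
factor, the Riemann-Liouville process is
\[
X_t=\frac1{\Gamma(\beta)}\int_0^t(t-u)^{\beta-1}dW_u .
\]
With $\omega_j=\pi(j-1/2)$ it has the expansion $X=\sum\xi_jf_j$, where
\begin{equation}\label{RL}
f_j(t)=\frac{\sqrt2}{\Gamma(\beta)}\int_0^t(t-u)^{\beta-1}\cos(\omega_ju)\,du .
\end{equation}
For $\rho>1/2$ this is the expansion of \cite[Section 3.4]{LPW}. It is shown
there, for all $\rho>0$ and from a theorem of Vu and Gorenflo, that
$\lambda_j\sim\omega_j^{-b}$.

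\begin{Thm}\label{T4}
For every $\rho>0$, Theorem~\ref{T3} holds with the functions \eqref{RL} in
\eqref{A}. In particular, the quantizers \eqref{design} built from them satisfy
$e(X,\gamma_n)^2/e_n(X)^2\to1$ in $L^1$.
\end{Thm}

\begin{proof}
Take again $\theta=\theta_0\lambda_l$. We still have $AA^*\le C_X$, so (H2)
holds. It remains to verify \eqref{limits} and the covariance bound in (H3).

\smallskip
{\em Step 1: the shape of $f_j$.} We have
$f_j(t)=\sqrt2\,\omega_j^{-\beta}\phi(\omega_jt)$, where
\begin{align*}
\phi(x)&=\frac1{\Gamma(\beta)}\int_0^xu^{\beta-1}\cos(x-u)\,du\\
&=\cos\Big(x-\frac{\pi\beta}2\Big)
+\frac1{\Gamma(\beta)}\,\mathrm{Im}\int_0^\infty(x+iu)^{\beta-1}e^{-u}du .
\end{align*}
The second form follows by deforming $[0,x]$ into two vertical rays. Let $N\ge0$
be the number of integers $k\ge1$ with $\beta-2k>-1/2$. Taylor's formula gives
\[
\phi(x)=\cos\Big(x-\frac{\pi\beta}2\Big)
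+\sum_{k=1}^N\frac{(-1)^{k-1}x^{\beta-2k}}{\Gamma(\beta+1-2k)}+r(x),
\]
with $r\in L^2[0,1]$ and $|r(x)|\le Cx^{-1/2}$ for $x\ge1$. Consequently
\begin{equation}\label{shape}
f_j=\omega_j^{-\beta}(h_j+r_j)+\sum_{k=1}^N\omega_j^{-2k}p_k,\qquad
\|r_j\|^2\le\frac{C\log(2j)}j ,
\end{equation}
where $h_j(t)=\sqrt2\cos(\omega_jt-\pi\beta/2)$ and $p_k\in H$ is a nonzero
multiple of $t^{\beta-2k}$. The system $(h_j)$ is a combination of two orthonormal
systems, so $\|\sum y_jh_j\|^2\le2|y|^2$.

\smallskip
{\em Step 2: the terms $p_k$ are negligible for $\Delta$.} The vectors
$(l^{-1/2}(\omega_j/l)^{-2i})_{l/4<j\le l/2}$, $1\le i\le N$, have a Gram matrix
with a nonsingular limit. So for each $k\le N$ there is a $y$ supported on
$(l/4,l/2]$ with
\[
\sum_jy_j\omega_j^{-2i}=\delta_{ik}\quad(1\le i\le N),\qquad|y|^2\le Cl^{4k-1}.
\]
By \eqref{shape}, $\|p_k-\sum y_jf_j\|^2\le C\theta|y|^2\log l$. Inserting
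$(y_j/w_j)$ in \eqref{ridge} gives $\Delta(p_k)\le C\theta l^{4k-1}\log l$. Hence,
for each fixed $\varepsilon>0$,
\begin{equation}\label{small}
\sum_{j>\varepsilon l}\Delta(f_j-\omega_j^{-\beta}h_j)=O(\theta\log l).
\end{equation}

Split $X=X_1+X_2+X_3$ with $X_1=\sum_{j\le l/2}\xi_jf_j$ and
$X_2=\sum_{j>l/2}\xi_j\omega_j^{-\beta}h_j$. Since $z(Ay)=(I-M^{-1})y$, the
covariance of $z(X_1)$ is bounded. So is that of $z(X_2)$, because
$\|C_{X_2}\|\le C\theta$ and $\theta|z(x)|^2\le\|x\|^2$. By \eqref{small},
$\E|z(X_3)|^2=O(\log l)$. As $\Cov z(X)\le3\sum_i\Cov z(X_i)$, the covariance
bound in (H3) follows.

\smallskip
{\em Step 3: comparison with an orthogonal expansion.} Direct integration gives
$\langle h_i,h_j\rangle=\delta_{ij}+O(1/(i+j))$. Polar decomposition therefore
provides orthonormal vectors $v_j$, $j\le l^2$, with
$\sum\|h_j-v_j\|^2=O(\log l)$. Define
$A_0y=\sum_{j\le l}w_j\omega_j^{-\beta}y_jv_j$ and $\Pi=(I+AA^*/\theta)^{-1}$. Let
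$M_0$ and $\Pi_0$ correspond to $A_0$.

In $(A-A_0)/\sqrt\theta$, the first $\lceil l^{1-1/(2b)}\rceil$ columns and the
terms $p_k$ form an operator of rank $o(l)$. By \eqref{shape}, the rest has squared
Hilbert-Schmidt norm $O(\sqrt l\log^2l)$. A rank $k$ change of an operator $B$
changes $(I+BB^*)^{-1}$ and $(I+B^*B)^{-1}$ by contractions of rank at most $2k$.
Both maps are also Lipschitz in Hilbert-Schmidt norm, as one sees by applying
$x\mapsto(1+x^2)^{-1}$ to the self-adjoint dilation of $B$. Thus
\begin{equation}\label{resolvent}
\|M^{-1}-M_0^{-1}\|_2^2+\|\Pi-\Pi_0\|_2^2=o(l).
\end{equation}
By the Hoffman-Wielandt inequality, $M^{-1}$ and $M_0^{-1}$ have the same limiting
spectral distribution. By (H2) the logarithm is uniformly integrable. This proves
the first two limits in \eqref{limits}.

For the other two, write
\[
D_n=\sum_j\langle f_j,\Pi f_j\rangle,\qquad
\theta\,\E|z(X)|^2=\sum_j\langle f_j,(\Pi-\Pi^2)f_j\rangle .
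\]
Both quadratic forms lie between $0$ and $\Delta$. Let $0<\varepsilon<1/2$. The
indices $j\le\varepsilon l$ contribute at most $C\varepsilon l\theta$, since
$\Delta(f_j)\le\theta/w_j^2$ by \eqref{ridge}. By \eqref{small}, the indices
$j>l/\varepsilon$ contribute at most $C\varepsilon^{b-1}l\theta+o(l\theta)$. In
the remaining range, \eqref{small}, \eqref{resolvent} and the Cauchy-Schwarz
inequality allow us to replace $f_j$ by $\omega_j^{-\beta}v_j$ and $\Pi$ by
$\Pi_0$, with error $o(l\theta)$. This leaves the Riemann sums of the orthogonal
case. Let $n\to\infty$ and then $\varepsilon\to0$.
\end{proof}

For integrated Brownian motion ($\rho=3/2$), \cite{LPW} bounds the asymptotic
ratio of the scalar product error to $e_n(X)$ by a constant which is at best
$5.02\ldots$ With the same functions $f_j$ and one block, \eqref{flat} gives the
ratio $\sqrt\kappa\approx1.0067$ for $w=1$, and \eqref{design} gives the ratio $1$.

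For smoother processes, encoding the blocks separately loses even the rate. A
product encoder with at most $n$ values and block lengths at most $l$ reads at
most $l\log_2n$ coefficients, so the following bound applies to it.

\begin{Pro}\label{separate}
Let $\rho>3/2$. If $\hat X$ is a function of a fixed set of $k\ge1$ coefficients
$\xi_j$ of the expansion \eqref{RL}, then $\E\|X-\hat X\|^2\ge ck^{-3}$.
\end{Pro}

\begin{proof}
Here $\beta>2$, so $\omega_j^2f_j\to p_1\ne0$ by \eqref{shape}, and
$\|f_j\|^2\ge cj^{-4}$. The unread part of the expansion is centered and
independent of the coefficients read. It contains at least $k$ indices $j\le2k$,
so its variance is at least $ck(2k)^{-4}$.
\end{proof}

Since $e_n(X)^2$ has order $(\log n)^{-2\rho}$, scalar product encoding in this
expansion is not rate optimal for any $\rho>3/2$. For $\rho>3$ the same is true of
every product encoding with block lengths $O(\log n)$. By Theorem~\ref{T4}, nearest
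neighbour encoding with the one-block quantizer \eqref{design} attains both the
optimal rate and the optimal constant for every $\rho>0$.

\end{document}
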